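# Connected Neural Codes in the Plane: A Sharp Threshold for Random Codes and Σ¹₁-Completeness at Sparsity Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mulas and Tran proved that every connected neural code is realizable in dimension three. We lower this bound to two for random codes of every density: if codewords are chosen independently with a common probability, then with high probability the code is either not connected or realizable by connected open sets in the plane. We also find the sharp threshold for realizability. In the worst case, deciding whether two dimensions suffice is NP-complete when codewords have size at most two, and $\Sigma^1_1$-complete when they have size at most three. Finally, we exhibit a code that is realizable in the plane by connected open sets but not by connected closed sets.

## 1. Introduction

Let $\mathcal U=(U_1,\dots,U_n)$ be subsets of $\mathbb R^d$, viewed as the receptive fields of $n$ neurons [3]. A point $x$ produces the codeword $\sigma(x)=\{i:x\in U_i\}$, and $\mathcal U$ *realizes* the code $\mathcal C=\{\sigma(x):x\in\mathbb R^d\}$. All our codes contain $\emptyset$. A code is *connected* if it is realized by connected, possibly empty, sets that are all open or all closed. The least possible $d$ is its *minimal embedding dimension* $d^*(\mathcal C)$. By Lemma 4 below, it is always attained by open sets.

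Mulas and Tran [13] showed that $\mathcal C$ is connected exactly when

$$\text{for each }i,\text{ the comparability graph of the codewords containing }i\text{ is connected.}\tag{1}$$

Their main theorem gives $d^*\le3$ for such codes, with the case $d^*=1$ taken from Rosen and Zhang [14]. It separates the values 2 and 3 by asking whether some realization has a planar adjacency graph. That condition ranges over all realizations. Here we study how far the answer can be read from the code itself.

Our first result is an intrinsic sufficient condition, checkable in polynomial time from the list of codewords. Call a codeword $\sigma$ *permeable* if, for every neuron $j$, some codeword contains $\sigma\cup\{j\}$.

**Proposition 1 (A planarity criterion).** *Suppose that for every neuron $i$, any two maximal codewords containing $i$, equal or not, are the ends of a sequence*
$$\rho_0\supseteq\sigma_1\subseteq\rho_1\supseteq\dots\supseteq\sigma_m\subseteq\rho_m,\qquad m\ge1,$$
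*where the $\rho_k$ are maximal codewords and the $\sigma_k$ are permeable codewords containing $i$. Then $\mathcal C$ is realized by connected open sets in the plane.*

The criterion applies to random codes as soon as they become connected. Let $\mathcal C(n,p)$ contain $\emptyset$ and, independently with probability $p$, each nonempty subset of $[n]$. Put
$$m_n=\min_{1\le s\le n}\,(2^{s-1}+2^{n-s}),\qquad p_n=\frac{n\ln 2}{2m_n}=\Theta(n2^{-n/2}).$$
We write *w.h.p.* for "with probability tending to 1 as $n\to\infty$".

**Theorem 2 (Minimal embedding of random codes).** *For every sequence $p=p(n)$, w.h.p. the code $\mathcal C=\mathcal C(n,p)$ is either not connected or has $d^*(\mathcal C)\le2$. Moreover, for fixed $0<\delta<1$:*

- *If $p\ge(1+\delta)p_n$, then w.h.p. $\mathcal C$ is connected and $d^*(\mathcal C)=2$.*
- *If $p\le(1-\delta)p_n$, then w.h.p. $\mathcal C$ is not connected or has at most one nonempty codeword.*

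No effective criterion covers all codes, and we determine where the difficulty begins. A code is *$k$-sparse* if its codewords have size at most $k$. A *string graph* is an intersection graph of curves in the plane. The class $\Sigma^1_1$ consists of the properties obtained from arithmetical ones by an existential quantifier over sets of integers. Completeness for this class refers to computable many-one reductions.

**Theorem 3 (Minimal embedding of sparse codes).**

- *A connected 2-sparse code has $d^*\le2$ if and only if its two-element codewords form a string graph. Deciding this is NP-complete.*
- *Deciding whether a connected code has $d^*\le2$ is $\Sigma^1_1$-complete, even for 3-sparse codes. Realizability of 3-sparse codes by connected closed sets in the plane is $\Sigma^1_1$-hard.*

Thus no arithmetical condition, let alone an algorithm, can replace the quantifier over realizations in [13]. Two examples at the end show that planar realizations can be necessarily noncomputable, and that open and closed fields can require different dimensions.

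The first part of Theorem 3 also corrects an example. The code of all subsets of $[5]$ of size at most two is assigned dimension 3 in the preprint of [13], but five lines in general position realize it.

For convex fields, Bukh and Jeffs [1] proved that realizability by bounded open or closed sets in the plane is decidable. Sparse convex codes are studied in [6], and gaps between open and closed convex embedding dimensions in [5]. In unrestricted dimension, recognizing convex codes is $\exists\mathbb R$-hard [10], and recognizing good-cover codes is undecidable [2]. The first part of Theorem 3 is a short deduction from the NP-completeness of string graphs [9, 15]. Planar supports of hypergraphs, where each codeword occupies a single region, give another related NP-complete problem [7].

The closest predecessor of the second part is the work of Kontchakov, Nenov, Pratt-Hartmann and Zakharyaschev [8]. They proved r.e.-hardness for connectedness constraints on Boolean combinations of regular closed planar sets. From them we take the idea of forcing curves by connectedness and using noncrossing curves to compare the words of a Post correspondence problem. In our setting only the fields themselves are required to be connected, no four of them meet, and the code is prescribed exactly. The proof of Theorem 2 follows the Erdős–Rényi pattern, in which isolated vertices are the last obstruction.

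The fields built in Proposition 1 may have very irregular boundaries. We leave open whether Theorem 2 holds for closed fields, or for polygons.

## 2. Proof of the main results

**Lemma 4.** *Suppose closed connected sets $F_i\subseteq\mathbb R^d$ realize $\mathcal C$, and let $O_i\supseteq F_i$ be open. Then $\mathcal C$ is realized by open connected sets $U_i$ with $F_i\subseteq U_i\subseteq O_i$.*

*Proof.* Fix a finite set $Y$ on which every codeword occurs. For each $x$, choose $r(x)>0$ so that the ball $B(x,2r(x))$ misses $Y\setminus\{x\}$, misses $F_j$ for $j\notin\sigma(x)$, and lies in $O_i$ for $i\in\sigma(x)$. The set $U_i=\bigcup_{x\in F_i}B(x,r(x))$ is open and connected.

The new codeword at $y$ is the union of the $\sigma(x)$ with $y\in B(x,r(x))$. If $x,x'$ are two such points and $r(x)\ge r(x')$, then $x'\in B(x,2r(x))$, so $\sigma(x')\subseteq\sigma(x)$. The union is therefore the top of a chain in $\mathcal C$. Points of $Y$ keep their codewords. ∎

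A realization on the line gives one in the plane by taking products with $\mathbb R$. Hence $d^*\le2$ is equivalent to realizability by connected open planar sets.

### 2.1. Proof of Proposition 1

A *diagram* consists of finitely many disjoint closed polygonal discs and finitely many disjoint closed bands in the plane. Each band is attached to discs along its two ends and otherwise misses them. Discs are labelled by maximal codewords. Each band is labelled by a permeable codeword contained in the labels at both ends. The field of $i$ is the interior of the union of the pieces whose labels contain $i$. Every point then has as its codeword either a label or $\emptyset$.

Let $D,D'$ be discs whose labels contain $i$. We enlarge the diagram so that the field of $i$ joins them. The complement of the discs is connected. Hence there is a simple arc from $D$ to $D'$ that otherwise avoids the discs and meets the bands in finitely many side-to-side crossings.

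At a crossing with a band labelled $\sigma$, turn a short slice of the band into a new disc. Label it by a maximal codeword containing $\sigma\cup\{i\}$, which exists by permeability. Each remaining portion of the arc joins two discs whose labels contain $i$. Along it, lay a thin chain of bands and discs labelled by a sequence from the hypothesis. This gives a diagram in which all old discs survive and no field has shrunk.

Start with one disc for each maximal codeword. In each of infinitely many rounds, perform this operation for all triples $(i,D,D')$ present at the start of the round. Let $U_i$ be the union of the successive fields of $i$. It is open. It is also connected, since each of its points is joined to a disc carrying $i$, and any two such discs are eventually joined. At every point the codeword increases and hence stabilizes, so it belongs to $\mathcal C$.

All maximal codewords occur. For each other $\tau\in\mathcal C$, choose a small closed disc inside an initial disc whose label contains $\tau$, with these choices disjoint. Delete it from every $U_j$ with $j\notin\tau$. The fields remain open and connected, and they now realize $\mathcal C$. ∎

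### 2.2. Proof of Theorem 2

Call a set *small* if its size is at most $0.4n$, and *large* if its size is at least $0.6n$. Put $N_s=2^{s-1}+2^{n-s}$. If $i\in\sigma$ and $|\sigma|=s$, then exactly $N_s-2$ other sets contain $i$ and are comparable with $\sigma$. The pair $(i,\sigma)$ is *isolated* if $\sigma\in\mathcal C$ and none of these sets is a codeword.

**The range $p\ge0.99p_n$.** We claim that w.h.p. the following hold.

- **(a)** Every set of size at most $0.4n+1$ lies in a large codeword.
- **(b)** If $\rho$ is large and $i\in\rho$, some codeword $\tau$ satisfies $i\in\tau\subseteq\rho$ and $|\tau|\le0.2n$.
- **(c)** If a maximal codeword is not large and properly contains a codeword containing $i$, then it contains a small codeword containing $i$.

Each requirement in (a) has at least $2^{0.6n-2}$ candidate codewords. Each requirement in (b) has at least $\binom{\lceil0.6n\rceil-1}{\lfloor0.2n\rfloor-1}$ candidates, which exceeds $2^{0.55n}$ for large $n$. There are at most $(n+1)2^n$ requirements, each failing with probability at most $\exp(-2^{0.05n})$. This proves (a) and (b).

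For (c), fix $i\in\sigma$ with $s=|\sigma|<0.6n$, and put $x=pN_s$. Then $x\ge0.495\,n\ln2$ and $p\le x2^{-n/2}$. By Hoeffding's inequality, for large $n$ at most a fraction $\eta=e^{-n/40}$ of the subsets of $\sigma$ containing $i$ are not small. A failure at $(i,\sigma)$ requires that $\sigma$ and one of these proper subsets be present. It also requires that all proper supersets and all small subsets containing $i$ be absent. Its probability is at most
$$p\cdot p\eta N_s\cdot e^{2-(1-\eta)x}\le \eta\,2^{-n/2}x^2e^{2-(1-\eta)x}=O(\eta n^22^{-0.995n}).$$
Summing over at most $n2^n$ pairs gives $o(1)$.

Assume (a)–(c), and assume that no pair is isolated. By (a), small codewords are permeable. Two large maximal codewords containing $i$ contain codewords $\tau,\tau'$ as in (b), and (a) places $\tau\cup\tau'$ in a maximal codeword. So they are linked as in Proposition 1. Any other maximal codeword containing $i$ contains a small codeword containing $i$, by (c) and the absence of isolated pairs. By (a), it is linked to a large maximal codeword. Proposition 1 now gives a planar realization.

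Under (a) and (b), every neuron lies in at least two codewords. By (1), a connected code then has no isolated pair. Thus in this range, w.h.p., connectedness implies $d^*\le2$.

If $p\ge(1+\delta)p_n$, each pair is isolated with probability at most $2^{-n/2}xe^{2-x}$, where now $x=pN_s\ge(1+\delta)n\ln2/2$. The expected number of isolated pairs is $O(n^22^{-\delta n/2})$, so w.h.p. there is a planar realization. Also $d^*\ne1$ w.h.p., because $n$ intervals produce at most $4n+1$ codewords.

**The range $p\le(1-\delta)p_n$.** Suppose first that $p\le2^{-0.8n}$. The expected number of pairs of distinct nonempty codewords that are comparable or disjoint is $O(3^np^2)=o(1)$. If there is no such pair, (1) allows at most one nonempty codeword.

Now suppose $p\ge2^{-0.8n}$. Take $s=\lceil n/2\rceil$, so that $N_s=m_n$. Let $Z$ count the isolated pairs $(1,\sigma)$ with $|\sigma|=s$. Then
$$\mathbb EZ\ge\frac{2^{n-1}}n\,p(1-p)^{m_n}\longrightarrow\infty.$$
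Indeed, the bound is log-concave in $p$ and tends to infinity at both ends of the range.

Consider distinct $\sigma,\sigma'$ with $|\sigma\setminus\sigma'|=k$. Their isolation events forbid exactly $2^{-k}m_n$ common sets. If $k\ge2\log_2n$, their joint probability is $1+O(1/n)$ times the product of their probabilities. For each $\sigma$ there are only $2^{o(n)}$ other choices of $\sigma'$. Given that $(1,\sigma)$ is isolated, each of these is isolated with probability at most $p$. Hence $\operatorname{Var}Z=o((\mathbb EZ)^2)$, and w.h.p. $Z\ge2$, which violates (1).

With $\delta=0.01$, the two ranges cover every $p$. This proves the first assertion as well. ∎

### 2.3. Proof of Theorem 3

Let $\mathcal C$ be connected and 2-sparse, and discard neurons that never fire. Given an open planar realization, choose a point in each nonempty $U_i\cap U_j$. Curves in the fields through the chosen points form a string representation.

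Conversely, take a string representation by polygonal curves in general position. It realizes $\mathcal C$ with all singletons added. If $\{i\}\notin\mathcal C$, then (1) shows that $i$ lies in only one codeword $\{i,j\}$. Shrink curve $i$ to a point of its intersection with curve $j$. If also $\{j\}\notin\mathcal C$, shrink curve $j$ to the same point. This realizes $\mathcal C$ by closed connected sets. The vertices and edges of any graph form, with $\emptyset$, a connected code, so NP-completeness follows from [9, 15].

For the upper bound in the second part, describe each open field by a list of rational open discs whose union it is. The field is connected exactly when any two listed discs are joined by a finite chain of overlapping listed discs. A word $\sigma$ is absent exactly when the following holds: every closed rational disc that lies in a listed disc of each $i\in\sigma$ is covered by finitely many listed discs of neurons outside $\sigma$. These conditions are arithmetical in the lists. Hence $d^*\le2$ is a $\Sigma^1_1$ property.

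For the lower bound we use Finkel's theorem [4, Theorem 3.3] that the following problem is $\Sigma^1_1$-complete. An instance $I$ consists of nonempty words $u_1,\dots,u_m,v_1,\dots,v_m$ over a finite alphabet $A$, and a Büchi automaton over $[m]$. A *solution* is an accepted infinite sequence $i_1i_2\cdots$ with
$$u_{i_1}u_{i_2}\cdots=v_{i_1}v_{i_2}\cdots.$$

We first restate the instance using three rooted digraphs. Each vertex has a *kind* in $\{X,Y,M\}$ and a *symbol* in $A\cup\{\#\}$.

- $D_1$ has root $(X,\#)$ and arcs $(X,a)\to(Y,a)\to(X,a')$ for all symbols $a,a'$.
- $D_2$ has a directed path for each transition $s\xrightarrow{i}s'$ of the automaton. This path spells $u_i$ in kind $X$ and then $v_i$ in kind $Y$. Its last vertex is *accepting* if $s'$ is, and has arcs to the first vertices of the paths of all transitions leaving $s'$. An initial path $(X,\#)\to(Y,\#)$ starts at the root and leads in the same way to the transitions leaving the initial state.
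- $D_3$ is a single vertex $(M,\#)$ with a loop.

Thus $I$ is solvable exactly when $D_1$ and $D_2$ have infinite walks from their roots that spell the same $X$-word and the same $Y$-word, with the second walk accepting infinitely often.

Next we add counters. The digraph $Q_j$ has vertex set $V(D_j)\times\mathbb Z_6^{\{X,Y,M\}}$, and its vertices are called *states*. An arc follows an arc of $D_j$ and adds 1 to the coordinate of the kind entered. The initial state $\iota_j$ is the root, with coordinate $0$ for its own kind and $-1$ for the others.

The *counter* of a state is the coordinate of its own kind. Along a walk from $\iota_j$, the $k$th occurrence of a kind has counter $k\bmod6$, where we count from $k=0$. The *letter* of a state consists of its kind, symbol and counter. Its *sign* is $+$ or $-$ according as its coordinate sum is even or odd. Signs alternate along arcs, and there are no cycles of length one or two.

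Two states *conflict* if they have the same kind and different letters, or if their kinds are $X$ and $M$. For states $q,q'$ in different digraphs, $q$ *admits* $q'$ in the following cases:

- $q,q'\in Q_1\cup Q_2$ and their letters agree;
- $q\in Q_3$;
- $q'\in Q_3$, and $q$ is accepting or belongs to $Q_1$.

**Definition 5 (The code $\mathcal C_I$).** The *inner neurons* are the states $q$, two *thread neurons* $q^+,q^-$ for each state, and $z_j^0,z_j^1,b_j^+,b_j^-$ for $j=1,2,3$. The *frame neurons* are the vertices and edges of the complete graph on $H^+,H^-,R,S,G$ with the edge $SG$ removed.

Below, $q\in Q_j$ has sign $\varepsilon$, $r$ ranges over its successors, and $c\in\{0,1\}$. We abbreviate $z^c=z_j^c$ and $b=b_j^\varepsilon$. The nonempty codewords are:

- **(C1)** $\{q,z^c\}$, $\{q,r\}$, $\{q,q^\pm\}$, $\{q,b\}$;
- **(C2)** $\{q,z^0,z^1\}$, $\{q,r,z^c\}$, $\{q,r,q^{-\varepsilon}\}$, $\{q,q^+,q^-\}$, $\{q,q^\varepsilon,b\}$;
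- **(C3)** $\{q,z^c,\theta\}$, where $\theta$ is a thread neuron of a state admitted by $q$ whose counter has parity $c$;
- **(C4)** $\{q,b,\nu\}$, where $\nu$ is another state of $Q_j$ of sign $\varepsilon$, or a thread neuron other than $q^{-\varepsilon}$;
- **(C5)** all singletons and pairs formed from thread neurons and $z$-neurons, except pairs of thread neurons of conflicting states;
- **(C6)** all frame singletons and all incident vertex–edge pairs of the frame;
- **(C7)** $G$ with any one or two inner neurons, and $H^\pm$ with any one or two thread neurons of superscript $\pm$;
- **(C8)** $\{q,b,F\}$ and $\{z^c,F\}$ for $F\in\{R,S\}$, and $\{\iota_j,z_j^0,S\}$.

We call (C1)–(C5) the *inner codewords*.

This code is 3-sparse and computable from $I$. It also satisfies (1). Frame neurons have singletons. A codeword containing an inner neuron $\nu$ contains either $\{\nu,G\}$ or an inner codeword $\tau\ni\nu$ of size at most two, and in the latter case $\tau\subset\tau\cup\{G\}\supseteq\{\nu,G\}$.

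By Lemma 4, Theorem 3 now follows from Propositions 6 and 8.

**Proposition 6.** *If $I$ is solvable, then $\mathcal C_I$ is realized by closed connected sets in the plane.*

*Proof.* We draw a locally finite system of polygonal *wires*, each carrying one or two inner neurons. The field of an inner neuron is the union of the wires carrying it. All choices are made in general position, apart from the prescribed junctions.

*The frame.* Take
$$H^\pm=[-4,\infty)\times\pm[9,10],\quad G=[-3,-2]\times[-8,8],$$
$$R=\{-1\}\times[-8,8],\quad S=\{0\}\times[-8,8].$$
The edge $H^+H^-$ is $\{-4\}\times[-9,9]$. The edges from $H^\pm$ to $G,R,S$ are vertical unit segments at abscissae $-3,-1,0$. The edges $GR$ and $RS$ are horizontal unit segments at height 7. *Track $j$* is the ray $[0,\infty)\times\{h_j\}$, where $h_j=4(j-2)$.

For each $q\in Q_j$ of sign $\varepsilon$, draw a horizontal ray carrying $\{q,b_j^\varepsilon\}$. It starts on the right side of $G$ and has its own height, strictly between $h_j+\varepsilon/2$ and $h_j+\varepsilon$. For each thread neuron $q^\pm$, draw a wire from $G$ into $H^\pm$. Inside $H^\pm$ it crosses all the other such wires, and from abscissa 0 onward it is a horizontal ray.

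*The threads.* Fix walks in $Q_1,Q_2$ given by a solution, and the unique infinite walk in $Q_3$ from $\iota_3$. Each occurrence of a state receives a *thread*, a curve from $H^-$ to $H^+$ that crosses each track once. We specify the order of the crossings.

On track $j$, the threads of walk $j$ appear in their natural order. On tracks 1 and 2, put the $k$th $X$-thread of the other walk just before the track's own $k$th $X$-thread, and do likewise for $Y$. On track 2, put the $k$th $M$-thread just before the $k$th accepting thread. On track 1, place each $M$-thread so that it has the same $X$-threads to its left as on track 2. Track 3 copies the order of track 2.

Threads of conflicting states have the same relative order on all tracks. Also, every foreign thread on a track is admitted by the state of the next thread belonging to that track.

Choose crossing positions tending to infinity. Draw the threads vertically within distance 1 of each track, straight between these zones, and vertically above and below all three zones. Conflicting threads are then disjoint. A thread of $q$ ends on the rays of $q^+$ and $q^-$. It carries $q^+$ above its own track and $q^-$ below, except on a short portion called its *tooth*.

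The tooth leaves the track on side $\varepsilon$, the sign of $q$, and has length less than $1/2$. It carries first $\{q,q^{-\varepsilon}\}$ and then $\{q,q^\varepsilon\}$. At its end a wire carrying $\{q,b_j^\varepsilon\}$ branches off and runs beside the thread to the ray of $q$.

*The tracks.* Let $q_0,q_1,\dots$ be walk $j$. Around the thread of $q_t$, track $j$ carries $\{q_t,q_{t+1}\}$. In the gap preceding this wire, it alternates between $\{q_t,z_j^0\}$ and $\{q_t,z_j^1\}$. It begins with the former, uses both, and meets each foreign thread at the parity required by (C3).

Join consecutive wires containing $z_j^c$ by arcs close to the track that carry $z_j^c$ alone. At most one tooth lies between two such wires, and the arc passes on the opposite side. Join the first such wire to $G$ by an arc of the same sort, crossing $S$ and $R$.

*The remaining codewords.* Every inner codeword is the union of two, possibly equal, inner codewords of size at most two. For each inner codeword, cut a small open square hole in $G$, and draw the corresponding two wires from its centre to its boundary. Finally, for each inner neuron, draw a tree in the perforated $G$ joining all boundary points where that neuron arrives. Make every two trees cross.

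All fields are closed and connected. Every wire, junction and crossing described above has a codeword in (C1)–(C8). The holes supply all inner codewords. The frame, together with the wires meeting it, supplies (C6)–(C8). ∎

For the converse, fix an open connected planar realization of $\mathcal C_I$. Let $\Omega$ be the complement of the six fields belonging to the vertices and edges of the triangle $H^+H^-R$. It contains $U_S$ and $U_G$. Choose a point $x_F\in U_F$ for each frame vertex $F$. Draw each frame edge $FF'$ as a path from $x_F$ to $x_{F'}$ in $U_F\cup U_{FF'}\cup U_{F'}$. Let $J$ be the image of the triangle, a compact set disjoint from $\Omega$. Fix $o\in U_S\cap U_{RS}$.

A *post* is a compact path-connected subset of $\Omega\setminus U_{RS}$ that meets both $\overline{U_{H^+}}\setminus\overline{U_{H^-}}$ and $\overline{U_{H^-}}\setminus\overline{U_{H^+}}$. A *route* for a post $K$ is a compact path-connected subset of $\Omega$ containing $K$ and $o$.

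**Lemma 7.**

1. *Every path from $U_S$ to $U_G$ meets $J$.*
2. *If $W,W'$ are routes for posts $K,K'$, then $W$ meets $K'$ or $W'$ meets $K$.*

*Proof.* By the van Kampen–Flores theorem for graphs [11], under any continuous map of $K_5$ or $K_{3,3}$ to the plane, the images of some two vertex-disjoint edges meet.

A path violating the first statement can be extended inside $U_S$ and $U_G$ to supply the missing edge $SG$. This gives a map of $K_5$ with no such pair of edges.

Suppose the second statement fails. Choose $k\in K$ and $k'\in K'$, and map $K_{3,3}$ with parts $\{x_{H^+},x_{H^-},o\}$ and $\{x_R,k,k'\}$ as follows. Keep the paths from $x_R$ to $x_{H^\pm}$, and join $x_R$ to $o$ in $U_R\cup U_{RS}$. These three compact paths miss both posts. Draw $ok$ in $W$ and $ok'$ in $W'$.

To join $k$ to $x_{H^\pm}$, travel in $K$ to a point of $\overline{U_{H^\pm}}\setminus\overline{U_{H^\mp}}$, take a short segment into $U_{H^\pm}$, and continue in that field. Do the same for $k'$. If the segments are short enough, each misses the opposite $H$-field, the three edges at $x_R$, and the route and segments of the other post. Vertex-disjoint edges then have disjoint images, a contradiction. ∎

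**Proposition 8.** *If $\mathcal C_I$ has an open connected planar realization, then $I$ is solvable.*

*Proof.* Let $\Omega_0$ be the path component of $o$ in $\Omega$. It contains $U_S$, and by Lemma 7 it misses $U_G$.

*Step 1: extracting three walks.* Fix a state $q$ and use the notation of Definition 5. Let $\Lambda_q$ be the graph with a vertex $\nu$ for each codeword $\{q,\nu\}$, in which $\nu,\nu'$ are adjacent when $\{q,\nu,\nu'\}$ is a codeword. Apart from those at $G$, its edges are:

- the edge $z^0z^1$, and the edges from $z^0,z^1$ to all predecessors and successors of $q$;
- the edges from the successors to $q^{-\varepsilon}$;
- the edges $q^{-\varepsilon}q^\varepsilon$ and $q^\varepsilon b$.

Call the vertices other than $q^\varepsilon,b,G$ *active*. The open sets $U_q\cap U_\nu$, for $\nu\in\Lambda_q$, cover $U_q$. By compactness, every path in $U_q$ splits into finitely many *subpaths*, each inside one of these sets. Their indices form a walk in $\Lambda_q$, with repetitions allowed. For active $\nu$, the list of codewords gives $U_q\cap U_\nu\subseteq\Omega$.

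Suppose $x\in\Omega_0\cap U_q\cap U_\nu$, where $\nu$ is $z^0$ or a predecessor of $q$. Take a path in $U_q$ from $x$ to a point with codeword $\{q,b\}$, and split it so that its walk starts at $\nu$. The walk ends at $b$. Let $P$ be the union of the subpaths preceding the first inactive vertex.

Since $P\subseteq\Omega_0$, that vertex is not $G$. It is therefore $q^\varepsilon$, and the walk has already visited a successor $r$ and then $q^{-\varepsilon}$. Thus $P$ contains a point of $\Omega_0\cap U_q\cap U_r$, and it ends at a point $y\in U_q\cap U_{q^+}\cap U_{q^-}$.

From $y$, follow a path in $U_{q^+}$ toward $U_{H^+}$, stopping at its first point in $\overline{U_{H^+}}$. Do the same with minus signs. The only frame fields that meet $U_{q^\pm}$ are $U_G$ and $U_{H^\pm}$. Hence the two paths form a post in $\Omega_0$, which we call a post *of state $q$*.

Start with a point of codeword $\{\iota_j,z_j^0,S\}$, and repeat this construction at each successor found. We obtain an infinite walk in $Q_j$ from $\iota_j$. Each occurrence of a state has a *piece* $P$ and a post meeting it, and consecutive pieces meet. Join $o$ to the first piece by an *initial path* in $U_S$, which meets none of these posts.

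From now on we consider only the posts just constructed. Definition 5 gives two facts.

- **(i)** Posts of conflicting states are disjoint.
- **(ii)** If an active subpath in $U_q\cap U_\nu$ meets a post of state $q'$, then one of the following holds: $\nu=z^c$, $q$ admits $q'$, and the counter of $q'$ has parity $c$; or $\nu=q'$ is a predecessor of $q$; or $q'=q$ and $\nu$ is a successor or $q^{-\varepsilon}$.

In particular, all posts met by one subpath have counters of the same parity.

*Step 2: the posts occur in order.* Fix a kind $f$. Consider walks 1 and 2 if $f\in\{X,Y\}$, and walk 3 if $f=M$. Let $L_k^j$ be the post of the $k$th occurrence of kind $f$ in walk $j$.

*Stage $k$* of that walk consists of its pieces from this occurrence up to, but excluding, the next occurrence of kind $f$. Stage $-1$ consists of the initial path and the pieces before stage 0. By (ii), stage $k$ can meet a post of kind $f$ only if its counter is $k$ or $k-1$ modulo 6. Let $W_k$ be the union of stages $-1,\dots,k$ of the walks under consideration. We claim that

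$$W_{k-1}\cap L_k^j=\emptyset.\tag{2}$$

We use induction on $k$ and drop the superscript. Stages $k-3,k-2,k-1$ miss $L_k$ because of their counters. This settles $k\le2$. For $k\ge3$, it remains to exclude that $W_{k-4}$ meets $L_k$.

If it did, the union of $W_{k-4}$, $L_k$, stages $k-1$ and $k$ of walk $j$, and $L_{k-1}$ would be a route for $L_{k-1}$. By induction, (i) and the counters, this route misses $L_{k-3}$. But $W_{k-3}\cup L_{k-3}$ is a route for $L_{k-3}$ that misses $L_{k-1}$, by induction and (i). This contradicts Lemma 7 and proves (2).

The route $W_k\cup L_k$ misses $L_{k+1}$. By Lemma 7, every path in $\Omega$ from $o$ to $L_{k+1}$ therefore meets $L_k$. Iterating, a path in $\Omega$ from $o$ to $L_l$ meets all of $L_0,\dots,L_l$. Prefixing a path inside $W_k\cup L_k$, we obtain

$$\text{for }k<l,\text{ every path in }\Omega\text{ from }L_k^j\text{ to }L_l^j\text{ meets }L_{k+1}^j.\tag{3}$$

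By (3) and parity, an active subpath meets at most one of $L_0^j,L_1^j,\dots$. Hence *every piece of any of the three walks meets only finitely many posts.*

*Step 3: the words agree.* Let $f\in\{X,Y\}$, and suppose that the states of $L_k^1$ and $L_k^2$ have different letters. Let $P^1,P^2$ be the pieces of these two occurrences. By (ii), $P^j$ meets a post of kind $f$ only if that post has the same letter as $L_k^j$ or has counter $k-1$. By (i) and (2), the route $W_{k-1}\cup P^1\cup L_k^1$ then misses $L_k^2$. The same holds with 1 and 2 exchanged, contradicting Lemma 7. So walks 1 and 2 spell the same $X$-word and the same $Y$-word.

*Step 4: the run is accepting.* Let $K$ be a post of walk 3. It has a route consisting of $K$, the initial path, and finitely many pieces of walk 3. By (i) and Step 2, this route meets only finitely many posts of kind $X$. Choose an $X$-post $L$ of walk 2 that it misses.

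By Lemma 7, the analogous route for $L$ along walk 2 meets $K$. Since $L\cap K=\emptyset$, some piece of walk 2 meets $K$, and by (ii) its state is accepting. Walk 3 has infinitely many posts, while each piece meets only finitely many. Thus walk 2 accepts infinitely often, and $I$ is solvable. ∎

This completes the proof of Theorem 3. The construction also yields the two examples announced in the introduction.

**Example 9 (A planar code with no computable realization).** Describe open fields by lists of rational discs, as above. By Kleene's theorem on restricted quantification [12, 4D.3], the existence of a hyperarithmetical set satisfying an arithmetical condition is a $\Pi^1_1$ property. So the 3-sparse codes with a hyperarithmetical open connected planar realization form a $\Pi^1_1$ set. A $\Sigma^1_1$-complete set is not $\Pi^1_1$. Hence some 3-sparse code has open connected planar realizations, none of which is computable or even hyperarithmetical.

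**Example 10 (Open dimension 2, closed dimension 3).** Fix a solvable instance $I$. Let $\mathcal C'$ be a copy of $\mathcal C_I$ that shares only the neuron $G$ with it, and put $\mathcal D=\mathcal C_I\cup\mathcal C'$. This code is 3-sparse.

By Proposition 6 and Lemma 4, each copy has an open connected planar realization in which some disc has constant codeword $\{G\}$. Add a point at infinity to each plane, form the connected sum of the two spheres inside these discs, and delete one of the added points. The result is an open connected planar realization of $\mathcal D$.

For a closed realization in $\mathbb R^3$, embed the comparability graph of the nonempty codewords. Let each vertex carry its codeword, and let each edge carry its smaller end. The fields are connected by (1).

Suppose now that closed connected sets $F_i$ realize $\mathcal D$ in the plane. Let $\mu(y)$ be the fourth smallest of the distances $\operatorname{dist}(y,F_i)$. This function is continuous, and it is positive by 3-sparsity. Apply Lemma 4 with
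$$O_i=\{y:\operatorname{dist}(y,F_i)<\mu(y)/2\}.$$
In the resulting open realization, every point has a neighbourhood that meets at most three fields.

The fields of the first copy realize $\mathcal C_I$, so the proof of Proposition 8 applies to them. Let $y_0,y_1,\dots$ be the points at which the posts of walk 3 were started. Every $y_{6k}$ lies in the three fields of $\iota_3,\iota_3^+,\iota_3^-$. If this sequence were bounded, two terms $y_{6k},y_{6l}$ with $k<l$ would lie in a disc meeting no other field. The segment between them would lie in $\Omega$ and miss $L_{6k+1}^3$, contrary to (3). So the sequence is unbounded, and in particular $\Omega_0$ is unbounded.

The same argument shows that the field of $\iota_3$ in the second copy is unbounded. That field is connected, meets $U_G$, and misses the compact set $J$ of the first copy. We can therefore travel from $o$ within $\Omega_0$ to the outside of a disc containing $J$, pass to this field outside the disc, and follow it to $U_G$. This contradicts Lemma 7. Thus closed connected fields require dimension three for $\mathcal D$, whereas $d^*(\mathcal D)=2$.
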